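# Counting Topological Obstructions: Slow Modes of Hard-Core Glauber Dynamics on the Torus at Large Fugacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Glauber dynamics for independent sets on the $n\times n$ torus, weighted by $\lambda^{|I|}$, is known to mix exponentially slowly when $n$ is even and $\lambda$ is large. The reason is that a change of phase requires a fault line. We ask how many slow modes can arise from such obstructions, or from any other cause. Fix a sufficiently large $\lambda$ and let $\gamma_k$ be the $k$th spectral gap of the chain. For odd $n$, the winding of the fault line is itself an obstruction, and we prove that $1/\gamma_k\ge n^{-C}\exp(cn/k^{3/2})$ for every $k$. Thus at least $n^{2/3-o(1)}$ modes need superpolynomial time to relax. The power $3/2$ is optimal: for each fixed $k$ and all large odd $n$, we have $1/\gamma_k\le\exp(Cn/k^{3/2})$. For even $n$ we show that $1/\gamma_2=e^{o(n)}$, so the known slow mode is the only exponentially slow one.

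## 1 Introduction

Glauber dynamics samples independent sets by adding or deleting one vertex at a time. We study it on the torus $\Lambda=(\mathbb Z/n)^2$. The state space $\Omega$ consists of the independent sets of $\Lambda$, and the stationary distribution is

$$\pi(I)=\lambda^{|I|}/Z,$$

where $\lambda>0$ is the fugacity and $Z$ is the partition function. Write the eigenvalues of the chain as $1-\gamma_k$, with $0=\gamma_0<\gamma_1\le\gamma_2\le\cdots$. Up to polynomial factors, the mixing time is $1/\gamma_1$.

When $n$ is even and $\lambda$ is large, a typical configuration lies mostly on one of the two sublattices, and the chain rarely switches between them. Borgs et al. [8] proved slow mixing in this setting. Randall [18] identified the bottleneck with a topological obstruction, a long path of unoccupied sites called a *fault line*, and obtained an $e^{\Omega(n)}$ bound for $\lambda$ above about $50.6$. Blanca et al. [6] lowered the threshold to $5.3646$, and a refined count of fault lines gives phase coexistence for $\lambda>5.3506$ [5]. Sharp exponents are also known when the grid is fixed and $\lambda\to\infty$ [17].

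These mixing bounds concern $\gamma_1$. A single bottleneck can sometimes be avoided. For the Ising model on the torus it is enough to start from a random ground state [12], and in general a lower bound on $\gamma_k$ allows a chain to be initialized from roughly $k$ samples [15]. It is therefore natural to ask whether the fault line argument extends to the higher gaps.

In this paper we answer this question for all $\lambda$ above an absolute constant, which we do not compute. The answer depends on the parity of $n$. There are constants $c,C>0$, depending only on $\lambda$, such that for odd $n$,

$$n^{-C}\exp\left(\frac{cn}{k^{3/2}}\right)\;\le\;\frac1{\gamma_k}\;\le\;\exp\left(\frac{Cn}{k^{3/2}}\right).$$

The lower bound holds for all $k$ and all odd $n\ge3$ (Theorem 2.2). The upper bound holds for each $k$ once $n$ is large enough (Theorem 3.1). For even $n$, the setting of [18], we prove that $1/\gamma_2=e^{o(n)}$, so no argument can find a second exponentially slow mode there.

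On an odd torus every configuration has a fault, and the fault can wind $p$ times horizontally and $q$ times vertically for any coprime odd $p\le q$. It then has length of order $nq$, and its successive strands are $n/q$ apart. The winding can change only if two strands meet. Fault lines fluctuate like random walks, so this has probability at most about $\exp(-c(n/q)^2/nq)=\exp(-cn/q^3)$. There are of order $k$ winding vectors with $q\le\sqrt k$, which explains the lower bound. For the upper bound we must rule out every other kind of bottleneck. We do this by exchanging parts of two independent samples. This shows that the cost of a macroscopic configuration is the length of its fault lines in some seminorm, and we can then straighten those lines.

Several tools are borrowed. The shift map is the one used in [8, 18]. Cutting an interface into independent pieces goes back to [9, 11]. Exchanging disagreement components is from [3], and encoding a path by a complementary configuration is from [13]. Our description of macroscopic configurations follows the $L^1$ theory of phase separation [7], and Section 3.2 is in the spirit of the representation theorems of [1]. The triangle-inequality defects of Section 3.3 were studied for the Euclidean norm by Kalinin and Shkolnikov [14], where the exponent $2/3$ also appears.

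## 2 Glauber dynamics on the odd torus

The chain moves from $I$ to $I'$ with probability $P(I,I')=\min(1,\lambda^{|I'|-|I|})/(2n^2)$ when $|I\triangle I'|=1$, and otherwise stays at $I$. The conductance of a nonempty set $S\subseteq\Omega$ is

$$\Phi(S)=\frac1{\pi(S)}\sum_{I\in S,\,I'\notin S}\pi(I)P(I,I').$$

If $\partial S$ denotes the set of elements of $S$ from which one move can leave $S$, then

$$cn^{-2}\pi(\partial S)/\pi(S)\le\Phi(S)\le\pi(\partial S)/\pi(S).$$

We use the higher-order Cheeger inequality of Lee, Oveis Gharan and Trevisan [16].

THEOREM 2.1. *Let $\phi_k$ be the minimum of $\max_i\Phi(S_i)$ over disjoint nonempty sets $S_0,\dots,S_k$. Then $\gamma_k/2\le\phi_k\le O(k^2)\sqrt{\gamma_k}$.*

Throughout, $\lambda$ exceeds a large absolute constant $\lambda_0$, and $\varepsilon=\lambda^{-1/4}$. The letter $A$ denotes absolute constants, while $c$ and $C$ may depend on $\lambda$. All three may change from line to line. Distances are in the sup norm. A set of sites is *$*$-connected* if it is connected when diagonal steps are allowed.

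### 2.1 Topological obstructions

An edge is *vacant* if both endpoints are unoccupied. There are $n^2-2|I|$ vacant edges in each of the two directions, so $\pi$ gives weight $\varepsilon$ to each vacant edge. A face has no vacant edge, two perpendicular ones, or four. In the last two cases we call it *defective*, and its vacant edges determine which of its corners are occupied.

The duals of the vacant edges form a graph with even degrees, whose components we call *contours*. Lifting $I$ to $\mathbb Z^2$, define

$$\sigma_I(z)=(-1)^{z_1+z_2}\,(2\cdot\mathbf 1_{z\in I}-1).$$

This function changes sign exactly across the contours, and $\sigma_I(z+ne_i)=(-1)^n\sigma_I(z)$.

For the rest of Section 2, $n$ is odd. Fix $v=(p,q)$ with $0<p\le q$ odd and coprime, and assume that

$$n\ge C_0\,q^3\log n \tag{2.1}$$

for a large constant $C_0=C_0(\lambda)$. Put $L=nq$, $\rho=\lfloor n/(20q)\rfloor$ and $h(z)=z_1-(p/q)z_2$. For $w<n/q$, a strip $\{a\le h\le a+w\}$ projects to an annulus in the torus with winding vector $v$. We call $w$ its width.

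DEFINITION 2.1. *A $v$-fault is a contour that crosses each row an odd number of times and lies in such an annulus of width at most $10\rho$. Its width is the least width of such an annulus. Let $S_v$ be the set of configurations that have a $v$-fault.*

LEMMA 2.1.

1. *The sets $S_v$ are pairwise disjoint.*
2. *If $I$ has a $v$-fault of width at most $\rho$, and its other contours have diameter at most $\rho$, then $I\notin\partial S_v$.*
3. *Each $v$-fault $D$ is the only contour of some independent set $J$. Moreover, $D$ is a contour of $I$ if and only if $I$ agrees with $J$ on the corners of the defective faces of $J$.*

*Proof.* 1. A $v$-fault is nonzero in the mod 2 homology of its annulus, so it contains a simple closed curve with winding vector $\pm v$. Closed curves with nonparallel winding vectors intersect. Hence a $v$-fault and a $v'$-fault of the same configuration would be the same contour. This is impossible, because every closed curve in the first annulus winds by a multiple of $v$.

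2. A move adds a dual unit square to the contours, modulo 2. If the square misses the fault, the fault survives. Otherwise the square and all contours meeting it lie in an annulus of width $\rho+4(\rho+1)\le10\rho$. Their sum crosses each row an odd number of times, so one of its components does too.

3. The mod 2 homology class of $D$ is $(1,1)$. So there is a function $\sigma:\mathbb Z^2\to\{\pm1\}$ with $\sigma(z+ne_i)=-\sigma(z)$ that changes sign exactly across $D$. Let $I_0$ be a configuration with contour $D$. The corners of the faces visited by $D$ form a connected set on which $\sigma\sigma_{I_0}$ is constant, and we choose the sign of $\sigma$ to make this constant $1$. The set $J$ with $\sigma_J=\sigma$ contains no endpoint of an edge crossed by $D$, and exactly one endpoint of every other edge. The last assertion holds because a defective face is determined by its vacant edges. ∎

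### 2.2 The weight of a fault

We next sum over everything but the fault. Consider either of two settings:

- $J$ is as in Lemma 2.1, and $B$ is $\Lambda$ or a box;
- $J$ is an independent set of $\mathbb Z^2$ with no finite contour, and $B$ is a box.

Call a site *frozen* if it lies outside $B$ or is a corner of a defective face of $J$. The frozen set is connected. For $0<t\le\varepsilon$, let $\mu^t_{J,B}$ be the Gibbs distribution at fugacity $t^{-4}$ on the independent sets $I$ that agree with $J$ at all frozen sites.

LEMMA 2.2. *Let $r\ge1$. Under $\mu^t_{J,B}$, the probability that a given site $z$ lies in a $*$-connected subset of $I\triangle J$ of diameter at least $r-1$ is at most $(At)^r$.*

*Proof.* Let $Y$ be the $*$-component of $z$ in $I\triangle J$. Let $R$ be the union of $Y$ and the components of its complement that contain no frozen site. Every edge meeting $R$ has exactly one endpoint in $J$.

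If an edge joins $x\in R$ to $y\notin R$, then $x\in I\triangle J$ and $y\notin I\triangle J$. We cannot have $y\in J$, since both endpoints would then be in $I$. So $x\in J$, and the edge is vacant in $I$. It follows that the number of edges leaving $R$ in each of the four directions is $|R\cap J|-|R\setminus J|$. Let $j\ge r$ be the total number of edges leaving $R$.

Shift $I\cap R$ one step to the right, and occupy the $j/4$ sites of $R$ whose left neighbor is outside $R$. The shifted particles stay in $R$, and all outside neighbors of $R$ are unoccupied. The new sites lie in $J$, so no two are adjacent. A new site is not adjacent to a shifted particle, since that particle would have been adjacent to a site outside $R$ before the shift. The result is therefore independent. For fixed $R$ the map is injective, so $R$ occurs with probability at most $t^j$.

Since $R$ is $*$-connected and its complement is connected, its dual boundary is either connected or, on the torus, has two noncontractible components. In the plane, and on the torus when $j<n$, the boundary is thus connected and surrounds $z$; here we use that the frozen set winds around the torus. When $j\ge n$, there are at most $n^4\le A^j$ ways to place the components. In all cases there are at most $A^j$ choices of $R$. Summing over $j\ge r$ proves the lemma. ∎

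Let $B_r(e)$ be the box of sites within distance $r$ of the midpoint of an edge $e$, and define

$$\psi_r(e,J)=\int_0^\varepsilon\mu^t_{J,B_r(e)}(e\text{ is vacant in }I\text{ but not in }J)\,\frac{dt}t.$$

Thus $\psi_0=0$. On the torus, define $\psi_\Lambda$ in the same way with $B=\Lambda$. We claim that

$$|\psi_r-\psi_{r-1}|\le(A\varepsilon)^r,\qquad|\psi_\Lambda-\psi_\rho|\le(A\varepsilon)^\rho. \tag{2.2}$$

To see this, take $B'\subset B$, independent samples $I\sim\mu^t_{J,B}$ and $I'\sim\mu^t_{J,B'}$, and an endpoint $z$ of $e$. If the component of $z$ in $I\triangle I'$ lies in $B'$, exchanging the samples on it is a weight-preserving involution. Otherwise the component contains a site where $I'$ agrees with $J$. Both $I'$ and $J$ alternate along the component, so they agree on all of it, and it lies in $I\triangle J$. Lemma 2.2 therefore bounds the difference between the two occupation probabilities of $z$. The probability that $e$ is vacant is one minus the occupation probabilities of its endpoints, so integrating gives (2.2).

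The value $\psi_r(e,J)$ depends only on $J\cap B_{r+1}(e)$. If this box has no vacant edge, the value is a constant $\bar\psi_r$.

Let $\mathcal J$ be the family of independent sets of $\mathbb Z^2$ that are invariant under translation by $nv$ and have a single contour, which crosses each row $i$ a finite odd number $m_i$ of times. Put $m(J)=m_1+\dots+m_L$. For an interval $K$ of rows, put $m_K=\sum_{i\in K}m_i$ and

$$V_K(J)=\sum\big[\psi_r(e,J)-\psi_{r-1}(e,J)-\bar\psi_r+\bar\psi_{r-1}\big],$$

summing over the pairs $(e,r)$, $r\ge1$, for which $K$ is the set of rows meeting $B_{r+1}(e)$. This is a translation-invariant function of the rows in $K$. Its terms have $|K|\in\{2r+2,2r+3\}$, and at most $(2r+3)m_K$ of them are nonzero. By (2.2),

$$|V_K|\le\xi^{|K|}m_K,\qquad\text{where }\xi=A\varepsilon^{1/5}.$$

Set

$$g_K=e^{V_K+\xi^{|K|}m_K}-1\ge0,\qquad\theta=\varepsilon^2\exp\Big(-\sum_{j\ge1}j\xi^j\Big),\qquad W(J)=\theta^{m(J)}\prod_K(1+g_K),$$

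where the product is over intervals of fewer than $L$ rows, taken modulo $L$.

LEMMA 2.3. *There is a number $\kappa_n$, independent of $v$, with the following property. If $D$ is a $v$-fault and the contour of $\tilde J\in\mathcal J$ is a lift of $D$, then*

$$\pi(D\text{ is a contour})=e^{\kappa_n+O(1)}\,W(\tilde J).$$

*Proof.* Let $J$ be as in Lemma 2.1. Let $Z_J(t)$ be the total weight of the configurations with contour $D$, where each vacant edge not crossed by $D$ has weight $t$. The probability in question is $\varepsilon^{2m(\tilde J)}Z_J(\varepsilon)$, divided by a constant independent of $D$ and $v$. Since $Z_J(0)=1$, differentiating $\log Z_J(t)$ gives

$$\log Z_J(\varepsilon)=\sum_e\psi_\Lambda(e,J).$$

Replace $\psi_\Lambda$ by $\psi_\rho$ and telescope in $r$. The values of $h$ on distinct lifts of $D$ differ by at least $10\rho$, so each box $B_{\rho+1}(e)$ meets at most one lift. Hence

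$$\log Z_J(\varepsilon)=2n^2\lim_r\bar\psi_r+\sum_KV_K(\tilde J)+O(n^2e^{-\rho}).$$

Each row lies in $j$ intervals of length $j$, so $\log W(\tilde J)=2m(\tilde J)\log\varepsilon+\sum_KV_K(\tilde J)+O(n^2e^{-\rho})$. By (2.1), both errors are $O(1)$. ∎

### 2.3 Relaxation times

Expanding the product in $W$ gives a sum over *decorated faults* $(J,\mathcal K)$, where $\mathcal K$ is a family of intervals. Row $i$ is a *cut row* if $m_i=1$ and no interval of $\mathcal K$ contains $i$.

The part of a decorated fault between consecutive cut rows $i<j$, inclusive and up to translation, is a *piece* $\omega$. It has height $\ell=j-i$, mass $m=m_i+\dots+m_{j-1}$, and shift $d$, the horizontal displacement between the vacant edges of its two cut rows. Its weight is

$$a(\omega)=\theta^{m-\ell}\prod_{K}g_K,$$

where the product is over the intervals of $\mathcal K$ inside the piece.

The contour crosses a cut row only once, so it is connected within each piece. All cut rows are translates of one another, so pieces can be stacked in any order. Consequently, decorated faults with a cut at row $0$, up to horizontal translation, correspond bijectively to sequences of pieces with total height $L$ and total shift $np$. The weight of such a decorated fault is $\theta^L\prod a(\omega)$.

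Every face has equally many horizontal and vertical vacant edges. A piece therefore has $m$ vertical vacant edges, and $|d|\le m$. The checkerboard pattern to the left of the contour forces $d\equiv\ell\pmod 2$. There are exactly two pieces of height one, with $d=\pm1$ and $a=1$.

LEMMA 2.4. *Let $\alpha_*=\frac32\log(1/\varepsilon)$. Then*

$$\sum_{\omega:\,\ell\ge2}a(\omega)\,e^{\alpha_*(m-\ell)+5m}\le\frac1{100}.$$

*Up to horizontal translation, the decorated faults with no cut row have total weight at most $(\theta/e)^L$.*

*Proof.* By connectivity, there are at most $A^m$ underlying configurations of mass $m$. Fix one, and suppose that $s$ of its interior rows have $m_i=1$. The family $\mathcal K$ must cover these rows. Using $1+xg\le(1+g)^x$ for $x\ge1$, we get

$$\sum_{\mathcal K}\prod_{K\in\mathcal K}g_K\le\xi^{s/2}\prod_K\big(1+\xi^{-|K|/2}g_K\big)\le\xi^{s/2}\exp\Big(2\sum_K\xi^{|K|/2}m_K\Big)\le\xi^{s/2}e^m.$$

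The other interior rows have $m_i\ge3$, so $m-\ell\ge\frac23(m-1-s)$. Also $\theta e^{\alpha_*}\le\varepsilon^{1/2}$. With $\zeta=\max(\xi^{1/2},\varepsilon^{1/3})$, the sum in the lemma is at most $\sum_{m\ge2}A^m\zeta^{m-1}$. The same count bounds the second quantity by $\theta^L\sum_{m\ge L}(A\zeta)^m$. Both bounds suffice when $\lambda_0$ is large. ∎

For $0\le\alpha\le\alpha_*$, choose $\beta=\beta(\alpha)$ so that

$$Q_\alpha(\omega)=a(\omega)e^{\alpha d-\beta\ell}$$

is a probability distribution. By Lemma 2.4 and $|d|\le m$, the total mass exceeds $1$ at $\beta=\alpha$ and is at most $2/e+1/100<1$ at $\beta=\alpha+1$. So $\alpha<\beta(\alpha)<\alpha+1$. The same lemma shows that $\mathbb Ee^{5m}\le C$ under $Q_\alpha$. By the implicit function theorem, $\beta$ is smooth, with

$$\beta'=\frac{\mathbb Ed}{\mathbb E\ell},\qquad\beta''=\frac{\mathbb E(d-\beta'\ell)^2}{\mathbb E\ell}>0.$$

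By reflection symmetry, $\beta'(0)=0$. We also have $\beta'(\alpha_*)>1$. Indeed, at $\alpha_*$ a piece with $d<\ell$ has probability at most $\varepsilon^3a(\omega)$, so these pieces contribute at least $-3\varepsilon^3$ to $\mathbb E(d-\ell)$. Now consider the undecorated piece whose three rows have their runs of unoccupied sites in columns $\{0,1\}$, $\{1,2,3,4\}$ and $\{4,5\}$, and alternate elsewhere. It has $\ell=2$ and $d=m=4$, so its probability is at least $\varepsilon/10$.

We may therefore define, for $s\in[0,1]$,

$$f(s)=-\log\theta+\alpha s-\beta(\alpha),\qquad\text{where }\beta'(\alpha)=s.$$

Since $f''=1/\beta''$, we have

$$0<f''\le C\quad\text{on }[0,1]. \tag{2.3}$$

LEMMA 2.5. *Assume (2.1). Then $\pi(S_v)=n^{O(1)}e^{\kappa_n-Lf(p/q)}$. Conditioned on $S_v$, for every $w\le\rho$:*

1. *the probability of having a $v$-fault of width greater than $w$ is at most $n^Ce^{-cw^2/L}$;*
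2. *the probability of having a $v$-fault and another contour of diameter greater than $w$ is at most $n^Ce^{-w}$.*

*Proof.* Choose $\alpha$ with $\beta'(\alpha)=p/q$, and draw independent pieces from $Q_\alpha$. The variables $X=d-(p/q)\ell$ have mean zero and uniformly bounded exponential moments. Let $T\le L$ be the first time at which the total height is at least $L$, and put $Y=X_1+\dots+X_T$. Let $\mathcal E$ be the event that this total height equals $L$ and $Y=0$. Up to horizontal translation, the decorated faults with a cut at a given row have total weight $e^{-Lf(p/q)}\Pr(\mathcal E)$.

We first show that $\Pr(\mathcal E)\ge c/\sqrt L$. The total height skips $L$ with probability at most $\mathbb E(\ell-1)\le0.01$. By Markov's inequality, with probability at least $0.98$ at least $L/2$ of the first $T$ pieces have height one. Condition on everything except the signs of the pieces of height one. Since $\mathbb EY^2\le CL$, the conditional mean of $Y$ is at most $C\sqrt L$ in absolute value with probability at least $0.9$. When all three favorable events hold, $Y$ is an even integer, equal to its conditional mean plus twice a centered binomial variable. This variable has between $L/2$ and $L$ trials, and its parameter is bounded away from $0$ and $1$. Stirling's formula gives the claim.

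Next, the variables $X_i$ are the increments of $h$ between cut rows, and the contour in a piece stays within distance $m+1$ of its starting point. So if the width exceeds $w>16$, one of the first $L$ pieces has mass above $w/8$, or one of the first $L$ partial sums of the $X_i$ exceeds $w/8$ in absolute value. By Chernoff's bound this has probability at most $CLe^{-cw^2/L}$. For $w=\rho$, condition (2.1) makes this less than $\Pr(\mathcal E)/2$.

There are $L$ choices of cut row. Faults with no cut row contribute at most $e^{-L}e^{-Lf(p/q)}$, because $f\le-\log\theta$. By the construction in Lemma 2.1, each horizontal translation class in $\mathcal J$ of width at most $10\rho$ projects to between $1$ and $n$ different $v$-faults. Each $v$-fault arises from between $1$ and $q$ classes. Lemma 2.3 now shows that

$$\sum_D\pi(D\text{ is a contour})=n^{O(1)}e^{\kappa_n-Lf(p/q)},$$

where the sum is over $v$-faults, and that those wider than $w$ contribute a fraction at most $n^Ce^{-cw^2/L}$.

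Finally, condition on $D$ being a contour, and let $J$ be as in Lemma 2.1. Every edge crossed by another contour has an endpoint in $J\setminus I$, and along one contour these endpoints are $*$-connected. By Lemma 2.2, another contour of diameter greater than $w$ appears with probability at most $An^2e^{-w}$. In particular, $D$ is the only $v$-fault with probability at least $1/2$. So $\pi(S_v)$ is within a factor $2$ of the sum above, and all three assertions follow. ∎

THEOREM 2.2. *Let $\lambda\ge\lambda_0$. For all odd $n\ge3$ and all $1\le k<|\Omega|$,*

$$\gamma_k\le n^C\exp(-cn/k^{3/2}).$$

*Proof.* Under (2.1), Lemma 2.1 and Lemma 2.5 with $w=\rho$ give

$$\pi(\partial S_v)\le n^Ce^{-cn/q^3}\pi(S_v). \tag{2.4}$$

Coprime odd pairs have positive density, so there are $k+1$ vectors $v$ with $q\le A\sqrt k$. If they all satisfy (2.1), apply Theorem 2.1 to the disjoint sets $S_v$. Otherwise $n/k^{3/2}\le C\log n$, and the bound is trivial. ∎

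## 3 Limits on slow mixing on the torus

We now show that Theorem 2.2 cannot be improved for fixed $k$, apart from the constants. In this section $n\to\infty$ through integers of one fixed parity, even or odd. Let $N=\lceil n^{1/4}\rceil$. A contour or a connected set of sites is *short* if its diameter is less than $N$, and *long* otherwise.

### 3.1 Profiles and bottlenecks

Let $\mathcal X$ be the space of measurable functions $u:\mathbb R^2\to\{\pm1\}$ with $u(x+e_i)=(-1)^nu(x)$. The distance $\|u-u'\|$ is the area of $\{u\ne u'\}$ in the unit torus. Let $\operatorname{Per}(u)$ be the length of the boundary between the two signs in the unit torus, in the sense of sets of finite perimeter [2]. The sets $\{\operatorname{Per}\le t\}$ are compact.

DEFINITION 3.1. *The profile $u_I\in\mathcal X$ is obtained from $\sigma_I$ by reversing, for each short contour, the signs that it encloses modulo 2, and then rescaling by $1/n$.*

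Thus the boundary of $u_I$ consists of the rescaled long contours. The value of $u_I$ at a site depends only on $I$ within distance $N+2$ of that site.

LEMMA 3.1. *For all large $n$ and all $t>0$, we have $\pi(\operatorname{Per}(u_I)>t)\le e^{(C-t)n}$.*

*Proof.* Suppose first that $n$ is even. Then $\pi$ is reflection positive through lines of sites. The chessboard estimate [4] says that $j$ given faces are all defective with probability at most $\pi(\text{every face is defective})^{j/n^2}$. If every face is defective then $|I|\le n^2/4$, whereas $Z\ge\lambda^{n^2/2}$. So this probability is at most $(2\varepsilon)^j$.

For odd $n$, empty one row and one column, and place the remaining box in the torus of side $n+1$. This affects $O(n)$ sites and faces, and the two partition functions differ by a factor at most $e^{Cn}$. The bound becomes $e^{Cn}(2\varepsilon)^j$.

If $\operatorname{Per}(u_I)>t$, the long contours visit $j\ge tn/2$ faces, forming connected sets of at least $N$ faces each. There are at most $A^jn^{2j/N}\le(2A)^j$ such sets of $j$ faces. Summing over $j$ proves the lemma. ∎

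An exponentially tight sequence of distributions on a Polish space has a subsequence that satisfies a large deviation principle [10, Lemma 4.1.23]. So, after passing to a subsequence, there is a function $F:\mathcal X\to[0,\infty]$ with compact level sets such that

$$\liminf\tfrac1n\log\pi(u_I\in U)\ge-\inf_UF\ \ (U\text{ open}),\qquad\limsup\tfrac1n\log\pi(u_I\in U)\le-\inf_UF\ \ (U\text{ closed}).$$

The function $F$ is lower semicontinuous, and by Lemma 3.1 it is finite only on profiles of finite perimeter. It is invariant under translations and the symmetries of the square. Translating $I$ by one site shows that $F(-u)=F(u)$.

Given sets $S=S(n)\subseteq\Omega$, we apply the same result to the pair $(u_I,\mathbf 1_{I\in S})$. Along a further subsequence we get rate functions $F_S$ and $F_{S^c}$ for the unnormalized restrictions of $\pi$ to $S$ and $S^c$, and $F=\min(F_S,F_{S^c})$.

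Our main operation acts on a pair $I,I'$ and a set of sites $E$. Let $\partial E$ be the set of sites of $E$ with a neighbor outside $E$. Let $R$ be the set of sites of $\partial E$ that lie in long components of $I\triangle I'$. The *exchange on $E$* swaps $I$ and $I'$ on $E$ and on every short component of $I\triangle I'$ that meets $E$, and then deletes $R$ from both. Call the result $(H,H')$.

LEMMA 3.2.

1. *$H$ and $H'$ are independent sets.*
2. *Every long component of $I\triangle I'$ lies in $\{u_I\ne u_{I'}\}$.*
3. *At distance more than $3N$ from $\partial E$, the pair $(u_H,u_{H'})$ equals $(u_{I'},u_I)$ inside $E$ and $(u_I,u_{I'})$ outside $E$.*
4. *For fixed $E$, the pairs with $|R|\le i$ that produce a given $(H,H')$ have total weight at most $e^{C\sqrt{i|\partial E|}}\pi(H)\pi(H')$ under $\pi\times\pi$.*

*Proof.* 1. A conflict would involve a swapped site and an adjacent unswapped site in the same component of $I\triangle I'$. That component must be long, and then the swapped site is in $R$.

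2. An edge inside a component has one endpoint in $I$ and the other in $I'$, so no contour of either set crosses it. A long component therefore lies outside every short contour. On it, $u_I=\sigma_I\ne\sigma_{I'}=u_{I'}$.

3. This follows from the locality of profiles.

4. Since $I\triangle I'=(H\triangle H')\cup R$, we can recover the pair from $H$, $H'$, $R$ and $I\cap R$. Also $\pi(I)\pi(I')=\lambda^{|R|}\pi(H)\pi(H')$. Finally, $\sum_{r\le i}\binom{|\partial E|}r(2\lambda)^r\le e^{C\sqrt{i|\partial E|}}$. ∎

The next lemma says that a set of small conductance occupies a whole valley of $F$.

LEMMA 3.3. *Let $b>0$, and let $S=S(n)$ be nonempty sets with $\pi(\partial S)\le e^{-bn}\pi(S)$. Then $m_S:=\min F_S=-\lim\frac1n\log\pi(S)$ is finite. Moreover, there is $\delta>0$ with the following property. Suppose that $u_0$ minimizes $F_S$, and that $\|u_i-u_{i-1}\|\le\delta$ and $F(u_i)\le m_S+b/3$ for $1\le i\le j$, where $j\ge0$. Then*

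$$m_S\le F(u_j)=F_S(u_j)<F_{S^c}(u_j).$$

*Proof.* Call a pair $(I,I')\in S\times S^c$ *$\eta$-light* if $\Lambda$ can be divided into vertical strips of width at most $\eta n$ whose first and last columns each contain at most $\eta n$ sites of long components of $I\triangle I'$.

For such a pair, list the sites strip by strip, and row by row within each strip. Let $E_t$ consist of the first $t$ sites, and let $(H_t,H_t')$ be the exchange on $E_t$. The set $\partial E_t$ lies in four of the end columns and three rows of one strip. So $|\partial E_t|\le7n$ and $|R|\le7\eta n$. Only $n^{O(1)}$ sets can occur as $E_t$.

The sequence $H_t$ runs from $I$ to $I'$, and consecutive terms differ only in a box of radius $N$. Hence some $H_t$ belongs to the set $S^+$ of configurations that agree with an element of $\partial S$ outside such a box. Note that $\pi(S^+)\le n^2e^{CN^2}\pi(\partial S)=e^{o(n)}\pi(\partial S)$. Map the pair to the first such $(H_t,H_t')$. By Lemma 3.2, every family $\mathcal P$ of $\eta$-light pairs satisfies

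$$(\pi\times\pi)(\mathcal P)\le e^{(C\sqrt\eta+o(1))n}\,(\pi\times\pi)(\text{image of }\mathcal P). \tag{3.1}$$

To bound $m_S$, choose $\eta$ with $C\sqrt\eta<b/2$ and fix strips of width between $\eta n/2$ and $\eta n$. Partition $\Omega$ into classes $Y$ according to the configuration on the end columns of the strips. Pairs in one class are $\eta$-light, and their images stay in that class. Thus

$$\pi(S\cap Y)\,\pi(Y\setminus S)\le e^{bn/2+o(n)}\,\pi(S^+\cap Y)\,\pi(Y).$$

If $\pi(Y\setminus S)\ge\pi(Y)/2$ for every $Y$, summing over $Y$ contradicts the hypothesis. So $S$ contains half the weight of some class. A class prescribes at most $4n/\eta$ sites and therefore has weight at least $e^{-Cn/\eta}$. This proves that $m_S<\infty$.

Next we show that, for small $\delta$ and $\|u-u'\|\le\delta$,

$$F_S(u)+F_{S^c}(u')\ge m_S+b+\min_{\|w-u\|\le\delta}F(w)-C\delta^{1/4}. \tag{3.2}$$

Take $I\in S$ and $I'\notin S$ whose profiles are within $\delta'<\delta/2$ of $u$ and $u'$. At most $2\sqrt\delta n$ columns contain more than $\sqrt\delta n$ sites with $u_I\ne u_{I'}$. So any $5\sqrt\delta n$ consecutive columns include two adjacent ones that do not. By Lemma 3.2(2), the pair is $10\sqrt\delta$-light. By Lemma 3.2(3), its image has $\|u_{H'}-u\|\le\delta+2\delta'+o(1)$. Apply (3.1), let $n\to\infty$, and then let $\delta'\to0$. This gives (3.2).

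Choose $\delta$ so that the last term of (3.2) is smaller than $b/3$. Suppose that $F_S(u)\le m_S+b/3$, and let $w$ attain the minimum in (3.2). Taking $u'=w$ gives $F_{S^c}(w)>F(w)$, so $F(w)=F_S(w)\ge m_S$. Now (3.2) gives $F_{S^c}(u')>m_S+b/3$ for every $u'$ within distance $\delta$ of $u$. If also $F(u')\le m_S+b/3$, then $F(u')=F_S(u')<F_{S^c}(u')$. The lemma follows by induction, starting with $u=u'=u_0$. ∎

We say that $S$ *reaches* each profile $u_j$ obtained in this way. Two disjoint sets $S$ and $S'$ cannot reach the same profile, since there we would have $F_S<F_{S^c}\le F_{S'}$ and also $F_{S'}<F_S$.

### 3.2 The cost of a profile

We now compute $F$ on profiles with polygonal boundary, and show that these profiles approximate all others.

LEMMA 3.4. *Let $E$ be a polygonal subset of the unit torus. Let $w,w'$ be obtained by swapping $u,u'$ on $E$, and put*

$$M=\liminf_{s\to0}\ s^{-1}\operatorname{area}\{x:u(x)\ne u'(x),\ \operatorname{dist}(x,\partial E)\le s\}.$$

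*Then $F(w)+F(w')\le F(u)+F(u')+C\sqrt{M\operatorname{Per}(E)}$.*

*Proof.* Fix a small $s$, and let $M_s$ be the ratio in the definition of $M$. Consider pairs whose profiles are within $\delta$ of $u$ and $u'$. For $1\le j\le sn-1$, let $E_j$ be the set of sites within distance $j$ of $nE$. The sets $\partial E_j$ are disjoint. By averaging and Lemma 3.2(2), each pair has an index $j$ for which

$$|\partial E_j|\le An\operatorname{Per}(E)\qquad\text{and}\qquad|R|\le An(M_s+\delta/s).$$

For large $n$, the exchange on $E_j$ yields profiles within $2\delta+O(s)$ of $w$ and $w'$. Apply Lemma 3.2(4) and let $n\to\infty$. Then let $\delta\to0$ and $s\to0$, using lower semicontinuity. ∎

Taking $u'=-u$ gives

$$F(w)\le F(u)+C\operatorname{Per}(\{w\ne u\}) \tag{3.3}$$

when $\{w\ne u\}$ is polygonal. A set of finite perimeter is a limit of polygonal sets with converging perimeters, so (3.3) holds in general. In particular, $F$ is finite on every profile of finite perimeter.

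A *cycle* is a finite union of segments in the unit torus with all degrees even. Cycles are added modulo 2. A cycle is *null* if it bounds a set. The boundaries of polygonal profiles are exactly the cycles in the mod 2 homology class $(n,n)$. For such a cycle $\Gamma$, we write $F(\Gamma)$ for the value of $F$ on either of the two profiles that it bounds.

LEMMA 3.5. *There are a constant $F_0$ and a seminorm $\tau$ on $\mathbb R^2$, invariant under the symmetries of the square, such that $F(\Gamma)=F_0+\tau(\Gamma)$. Here $\tau(\Gamma)$ is the sum of $\tau$ over the segments of $\Gamma$.*

*Proof.* We first show that for every null cycle $\Sigma\subseteq\Gamma+\Gamma'$,

$$F(\Gamma+\Sigma)+F(\Gamma'+\Sigma)=F(\Gamma)+F(\Gamma'). \tag{3.4}$$

The cycle $\Sigma$ bounds a union of faces of $\Gamma+\Gamma'$, so it suffices to treat one face $Y$. Choose profiles $u,u'$ bounded by $\Gamma,\Gamma'$ that differ on $Y$. They agree just across each side of $Y$. Enlarge $Y$ by a thin triangle on each side, and apply Lemma 3.4 to the enlarged set, for which $M=0$. This gives one inequality in (3.4). Undoing the swap gives the other.

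For a null cycle $\Sigma$, put $G(\Sigma)=F(\Gamma+\Sigma)-F(\Gamma)$, where $\Gamma$ shares no segment with $\Sigma$. Applying (3.4) to the pair $(\Gamma+\Sigma,\Gamma')$ shows that this does not depend on $\Gamma$. Hence $G$ is translation invariant, and additive on cycles that share no segment. By (3.3), $|G(\Sigma)-G(\Sigma')|$ is at most $C$ times the length of $\Sigma+\Sigma'$.

Let $\Pi(z,t)$ be the boundary of the parallelogram spanned by $z$ and $t$. Fix a sequence of vectors $t\to0$, no two parallel, and take limits along a fixed nonprincipal ultrafilter. For $|z|\le1/4$, define

$$\tau(z)=\tfrac12\lim_tG(\Pi(z,t)).$$

Parallelograms that overlap only along their short sides can be separated by bending those sides, which changes $G$ by $O(|t|)$. So $\tau$ is additive on vectors with the same direction. It is also even and satisfies $|\tau(z)|\le C|z|$, so it extends homogeneously to $\mathbb R^2$. Let $\Gamma_t$ be the translate of $\Gamma$ by $t$. The cycle $\Gamma+\Gamma_t$ is a sum of such parallelograms, and so $\lim_tG(\Gamma+\Gamma_t)=2\tau(\Gamma)$.

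Given $\Gamma$ and $\Gamma'$, translate one so that they share no segment. Evaluating $F(\Gamma+\Gamma'+\Gamma'_t)$ in two ways gives

$$F(\Gamma)+G(\Gamma'+\Gamma'_t)=F(\Gamma')+G(\Gamma+\Gamma').$$

Subtract the same identity with $\Gamma$ and $\Gamma'$ interchanged, and take the limit. The result is $F(\Gamma)-F(\Gamma')=\tau(\Gamma)-\tau(\Gamma')$, which is the required formula.

This formula determines $\tau$ from $F$, so $\tau$ inherits the symmetries of $F$. Finally, approximate a segment in direction $z+z'$ by finer and finer zigzags with steps proportional to $z$ and $z'$. Lower semicontinuity gives $\tau(z+z')\le\tau(z)+\tau(z')$. ∎

LEMMA 3.6. *If $F(u)<\infty$, there are polygonal profiles $w_j\to u$ with $\limsup F(w_j)\le F(u)$.*

*Proof.* Fix $\eta>0$; implied constants may depend on $u$. Work in an open unit square whose sides carry none of the boundary length of $u$. By De Giorgi's theorem [2], almost every boundary point $x$ has a tangent line. More precisely, there is a function $u^x$, equal to $+1$ on one side of this line and $-1$ on the other, that differs from $u$ on area $o(r^2)$ in the square $Q$ of radius $r$ about $x$.

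For almost every $r$, the derivative of this area equals the length of the part of $\partial Q$ where the trace of $u$ differs from $u^x$. Choose such radii $r\to0$ along which this length is $o(r)$. For these squares, swapping $u$ and $u^x$ on $Q$ has $M=o(r)$ in Lemma 3.4.

Let $\tilde u$ be any profile of finite perimeter that equals $u$ near $Q$. Let $\tilde u^\flat$ be the result of replacing it by $u^x$ on $Q$. We claim that, uniformly in $\tilde u$,

$$F(\tilde u^\flat)\le F(\tilde u)+o(r).$$

Fix a polygonal profile $y$ with a side parallel to the tangent line and with the same signs on its two sides as $u^x$. Place $j\ge c/r$ disjoint translates of $Q$ along the middle of this side. On each in turn, swap with a fresh translate of $\tilde u$, and call the result $y_r$. Adding the $j$ inequalities from Lemma 3.4 gives

$$F(y_r)+jF(\tilde u^\flat)\le F(y)+jF(\tilde u)+j\cdot o(r).$$

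Since $y_r\to y$, we have $F(y_r)\ge F(y)-o(1)$. The profile $y_r$ does not depend on $\tilde u$, so the claim follows.

By the Vitali–Besicovitch covering theorem, finitely many disjoint squares of this kind cover all but $\eta$ of the boundary length of $u$. We may require that each has radius $r\le\eta$, contains boundary length at least $r$, and has both $o(r)$ terms above bounded by $\eta r$. The radii then sum to at most $\operatorname{Per}(u)$. Flattening $u$ in all the squares gives a profile $u_1$ with $\|u_1-u\|=O(\eta)$ and $F(u_1)\le F(u)+O(\eta)$. Its boundary consists of one segment in each square and a remainder of length $O(\eta)$.

The complement of the squares is a Lipschitz domain. There we can approximate $u_1$ by polygonal functions with converging perimeters, and hence with converging traces [2, Theorem 3.88]. This gives a polygonal profile $w$ within distance $\eta$ of $u_1$ whose boundary consists of the same segments and a remainder of length $O(\eta)$. Thus $\operatorname{Per}(\{w\ne u_1\})=O(\eta)$, and (3.3) gives $F(w)\le F(u)+O(\eta)$. ∎

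For odd $n$ and a primitive vector $v$ with odd entries, let $u_v$ be a profile bounded by a straight closed curve with winding vector $v$. All such profiles are translates of one another.

LEMMA 3.7. *For odd $n$, we have $\tau(s,1)=f(s)$ for $0\le s\le1$.*

*Proof.* Pass to a subsequence on which all the functions $F_{S_v}$ exist. Fix $v=(p,q)$ as in Section 2. By Lemma 2.5, conditioned on $S_v$, with probability tending to one the fault has width at most $n^{3/4}$ and all other contours are short. So some translate of $u_v$ minimizes $F_{S_v}$.

By (2.4), Lemma 3.3 applies to $S_v$, and gives $F(u_v)=m_{S_v}$. Lemmas 2.5 and 3.5 turn this into

$$F_0+\tau(v)=qf(p/q)-\lim\kappa_n/n.$$

Divide by $q$, and let $q\to\infty$ with $p/q\to s$. ∎

### 3.3 Counting the slow modes

THEOREM 3.1. *Let $\lambda\ge\lambda_0$.*

1. *As $n\to\infty$ through even integers, $\gamma_2\ge e^{-o(n)}$.*
2. *There is $C=C(\lambda)$ such that, for every $k\ge1$ and all odd $n\ge n_0(k,\lambda)$, we have $\gamma_k\ge\exp(-Cn/k^{3/2})$.*

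*Proof.* With $\eta=1$, inequality (3.1) gives $\pi(S)\pi(S^c)\le e^{Cn}\pi(\partial S)$ for every $S$. Hence $\gamma_1\ge e^{-Cn}$ by Theorem 2.1, and we may take $k\ge2$.

Suppose that $b>0$ and $\gamma_k\le e^{-3bn}$ for infinitely many $n$ of one parity. For large such $n$, Theorem 2.1 gives $k+1$ disjoint sets that satisfy the hypothesis of Lemma 3.3. Pass to a subsequence on which all the rate functions exist, and let $S$ be one of these sets. By Lemma 3.6, $S$ reaches a polygonal profile whose boundary $\Gamma$ has $F(\Gamma)\le m_S+b/6$.

Decompose $\Gamma$ into closed polygonal curves. Translate them continuously until they pass through a common point, and concatenate them into one curve. Lift this curve to the plane, and move it linearly to the straight segment with the same endpoints. By convexity of $\tau$, the total $\tau$-length never exceeds its initial value. Reducing modulo 2 can only shorten a curve, and the corresponding profile varies continuously in $\mathcal X$. By Lemma 3.5, $S$ reaches the final profile, and $F$ is still at most $m_S+b/6$ there.

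The final curve is a point or a straight closed curve traversed some number of times. For even $n$ its homology class is zero modulo 2, so the number of traversals is even and the profile is constant. There are only two constant profiles, so $k+1\le2$. This contradiction proves part 1.

For odd $n$, the final profile is some $u_v$, and $S$ reaches all of its translates. Among the $u_v$ that $S$ reaches with $F(u_v)\le m_S+b/6$, choose one for which $v=(p,q)$ minimizes $|p|+|q|$. Different sets $S$ give different vectors $\pm v$.

Apart from the two diagonal directions, we may assume by symmetry that $0<p<q$. Write $v=v_1+v_2$, where $v_i=(p_i,q_i)$ and $p_1/q_1<p/q<p_2/q_2$ are the Farey parents of $p/q$ in $[0,1]$. Thus $|\det(v_1,v_2)|=1$. We claim that

$$\Delta(v):=\tau(v_1)+\tau(v_2)-\tau(v)>b/6.$$

Suppose not. Bend the straight curve linearly into the segment $v_1$ followed by the segment $v_2$. On the torus these are two loops through one point. Reverse the direction of the second loop, which does not change the cycle, and straighten again. Throughout, the $\tau$-length is at most $\tau(v_1)+\tau(v_2)$, so $F\le m_S+b/3$. Hence $S$ reaches $u_{v_1-v_2}$.

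The vector $v_1-v_2$ is primitive and has odd entries. In absolute value these are at most the entries of $v$, and the second is strictly smaller. Since $\tau$ is convex and invariant under coordinate reflections, $\tau(v_1-v_2)\le\tau(v)$. This contradicts the choice of $v$ and proves the claim.

On the other hand, $|p_i/q_i-p/q|=1/(qq_i)$. Lemma 3.7, (2.3) and Taylor's formula give

$$\Delta(v)=q_1f\Big(\frac{p_1}{q_1}\Big)+q_2f\Big(\frac{p_2}{q_2}\Big)-qf\Big(\frac pq\Big)\le\frac C{q^2}\Big(\frac1{q_1}+\frac1{q_2}\Big)=\frac C{q_1q_2(q_1+q_2)}.$$

The pair $(q_1,q_2)$ determines $v$, because $pq_1\equiv1\pmod q$. The number of positive pairs with $q_1q_2(q_1+q_2)\le x$ is at most

$$2\sum_{j\le x^{1/3}}\sqrt{x/j}\le4x^{2/3}.$$

Therefore $k+1\le2+Cb^{-2/3}$. Since $k\ge2$, this gives $b\le Ck^{-3/2}$, which proves part 2. ∎

The two parities also respond differently to the simplest attempt to repair the chain.

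COROLLARY 3.1. *Let $\lambda\ge\lambda_0$. Consider the chain that, with equal probability, takes a Glauber step or applies a uniformly random element of the group generated by translations and the symmetries of the square. Its mixing time is $e^{o(n)}$ for even $n$ and $e^{\Omega(n)}$ for odd $n$.*

*Proof.* The transition matrix is $(P+T)/2$, where $T$ is the projection onto invariant functions and commutes with $P$. On functions orthogonal to the invariant ones, the gap is at least $1/2$.

For even $n$, the configurations with an even cross and those with an odd cross form two disjoint sets of exponentially small conductance, exchanged by a translation [6, 18]. The difference of their indicators is orthogonal to all invariant functions. So the unique exponentially slow mode of $P$ is removed by $T$, and the new gap is at least $\gamma_2/2=e^{-o(n)}$. The mixing time is at most $Cn^2$ divided by this gap.

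For odd $n$, take the union of the images of $S_{(1,1)}$ under the group, and likewise for $S_{(1,3)}$. These two sets are invariant, and they are disjoint by the argument of Lemma 2.1. By (2.4), both have exponentially small conductance. ∎
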